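\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[sort&compress]{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\newcommand{\prob}{\mathsf{P}}
\newcommand{\risk}{\mathsf{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\rank}{\mathrm{rank}}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{Log-star bounds on the gap between model-free generalized fiducial upper risk and empirical risk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Log-star bounds for the MFGF upper risk}
\institute{}
\maketitle

\begin{abstract}
For convex losses on a bounded interval and the identity nonconformity score, \cite{wl} showed that the model-free generalized fiducial (MFGF) upper risk always lies within $O(1/n)$ of the empirical risk. We study how far this extends when the nonconformity measure may be chosen freely. For every partition of the sample space into $N$ cells, we prove that some deterministic nonconformity measure keeps the two risks within $O(\log^*N)/n$, for all samples of $n$ distinct points and all $[0,1]$-valued losses that are constant on cells. No tie-free nonconformity measures improve the order $\log^*N$ in an almost sure bound valid for all $n$. It follows that, for bounded Lipschitz losses and continuous data on $[0,1]^d$, the upper risk can be made pointwise root-$n$ consistent in every dimension. In contrast, boundedness and convexity of the loss give no nontrivial almost sure bound in the plane.
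\keywords{Conformal prediction; empirical risk; local lemma; Ramsey theory; upper prevision.}
\end{abstract}

\section{Introduction}

A decision maker who holds an imprecise predictive distribution can compare actions by their upper expected loss. The comparison is informative only if the imprecision does not swamp the differences in true risk. In the model-free generalized fiducial (MFGF) paradigm of \cite{w}, the amount of imprecision is determined by the choice of a nonconformity measure. \cite{wl} treat the identity score and convex losses on an interval. They show that the MFGF upper risk is then within $O(1/n)$ of the empirical risk for every data set, and both of their consistency theorems rest on this fact. The aim of this article is to find what remains of it on other sample spaces and for other losses.

The answer involves $\log^*N$, the number of times that $\log_2$ must be applied to $N$ to reach a value at most one. Suppose that the loss has values in $[0,1]$ and is constant on each of $N$ cells. Theorem~\ref{thm:upper} gives a nonconformity measure for which the gap is $O(\log^*N)/n$ on every sample of distinct points. Theorem~\ref{thm:lower} shows that the order $\log^*N$ is optimal, among tie-free nonconformity measures, for a bound that holds almost surely at all sample sizes. Since $N$ can be taken enormous at almost no cost, both consistency theorems of \cite{wl} extend to bounded Lipschitz losses on $[0,1]^d$, convex or not. This goes past the bias of order $n^{-1/d}$ that scores fixed in advance incur for uniform data and linear losses (Proposition~\ref{prop:fixed}). Our upper bound is an existence result with large constants, and our lower bound concerns worst-case samples.

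Earlier work supplies the setting and several of the tools. Root-$n$ consistency of the MFGF credal set in the Dempster--Hill case is due to \cite{w}, and \cite{ndiaye} gives a multivariate Dempster--Hill procedure with finite-sample calibration. We know of no earlier multivariate bound of order near $1/n$ for the gap. \cite{bb} used a modular sum to let the training data nearly dictate a conformal rank, in order to refute training-conditional coverage. In combinatorics, \cite{pik} and \cite{gkpw} construct sparse Tur\'an systems. These correspond to handling one rank at a time on average, whereas we must handle all ranks on every sample; our Lemma~\ref{lem:cover} adapts Pikhurko's recursion. Finally, \cite{bkptw} assign labels to multisets under a different cost, the switching cost, with a polylogarithmic upper bound and a $\log^*$ lower bound. Our lower bound uses the same kind of Ramsey coloring as theirs.

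\section{Background on MFGF}

Write $[m]:=\{1,\dots,m\}$, and let $\cY$ be a Borel subset of $\mathbb{R}^d$. A nonconformity measure is a Borel function $\Psi:\cY^n\times\cY\to\mathbb{R}$ that is symmetric in its first $n$ arguments. Given data $y_1,\dots,y_n$ and a candidate $y_{n+1}=y$, the $i$th score is $t_i:=\Psi(y^{n+1}_{-i},y_i)$, where $y^{n+1}_{-i}$ lists the other $n$ points. Following \cite{w}, the rank of the candidate and the focal sets are
\[
\rank(y):=1+\#\{i:t_i<t_{n+1}\},\qquad A_n(v):=\argmin_{y\in\cY}|\rank(y)-v|,\quad v\in[n+1].
\]
Thus $A_n(v)=\{y:\rank(y)=v\}$ whenever the latter set is nonempty. Random observations are always iid from a distribution $\prob$. We call $\Psi$ {\em tie-free} under $\prob$ if the scores of $n+1$ observations are almost surely distinct. This is the condition that makes the rank a uniform pivot.

Each focal set receives mass $1/(n+1)$. For a loss $\ell:\Theta\times\cY\to[0,\infty)$, Borel in $y$, the MFGF upper risk, the empirical risk and the true risk are
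\begin{gather*}
\risk_\mu(\vartheta):=\frac1{n+1}\sum_{v=1}^{n+1}\sup_{y\in A_n(v)}\ell(\vartheta,y),\\
\risk_n(\vartheta):=\frac1n\sum_{i=1}^n\ell(\vartheta,y_i),\qquad
\risk(\vartheta):=\int\ell(\vartheta,y)\,d\prob(y).
\end{gather*}
Probabilities are taken to be completed, so that projections of Borel sets are measurable. For $\cY=[a,b]$, the identity score and a convex loss, \cite{wl} prove
\begin{equation}\label{eq:wl}
0\le\risk_\mu(\vartheta)-\frac{n}{n+1}\risk_n(\vartheta)\le\frac{\ell(\vartheta,a)+\ell(\vartheta,b)}{n+1}.
\end{equation}
A routine volume comparison shows that, in higher dimensions, no score that ignores the other observations can behave in this way.

\begin{proposition}[fixed scores]\label{prop:fixed}
Let $\prob$ be uniform on $[0,1]^d$, and let $\Psi(\cdot,y)=\psi(y)$ be tie-free under $\prob$. For one of the $2d$ linear losses given by a coordinate of $y$ or by one minus a coordinate, $\mathsf{E}\,\risk_\mu-\risk\ge n^{-1/d}/8$.
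\end{proposition}

\begin{proof}
Let $b_v$ be the mean side length of the bounding box of $A_n(v)$. The average of $\risk_\mu-\risk$ over the $2d$ losses, which is also the average of $\risk_\mu-\risk_n$, equals
\begin{equation}\label{eq:volume}
\frac1{2(n+1)}\sum_v b_v\ \ge\ \frac1{2(n+1)}\sum_v\prob\{A_n(v)\}^{1/d},
\end{equation}
by the inequality of arithmetic and geometric means. Each $\prob\{A_n(v)\}$ is a uniform spacing, so it exceeds $1/(2n)$ with probability $\{1-1/(2n)\}^n\ge1/2$. Now take expectations. \qed
\end{proof}

\section{Construction of the nonconformity measure}\label{s:construction}

Fix $n\ge1$ and a Borel partition of $\cY$ into cells $\cY_1,\dots,\cY_N$, with $N\ge2$. Put $L:=\log^*N$. Constants in $O(\cdot)$ are absolute unless stated otherwise, and $\log$ is the natural logarithm.

A {\em count vector} is a vector $z$ of $N$ nonnegative integers with sum at most $n+1$. Cell $c$ is {\em occupied} if $z_c>0$. Let $\cZ_m$ be the set of count vectors with exactly $m$ occupied cells, $s_j(z)$ the sum of the first $j$ nonzero counts of $z$, and $e_c$ the $c$th unit vector.

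Order $\cY$ by cell index, and lexicographically within cells. Our score will be the ordinary rank in this order, except that the last points of the occupied cells exchange their ranks. We want the rank of such a point to be nearly determined by the counts of the other $n$ points. The following proposition provides the exchange, and the rest of this section proves it.

\begin{proposition}[short lists]\label{prop:lists}
For each $m\in[N]$ there are lists $\cL_m(x)\subseteq[m]$ of size $O(L)$, indexed by $x\in\cZ_m\cup\cZ_{m-1}$, with the following property. Every $z\in\cZ_m$ admits a bijection $\pi_z$ from its occupied cells to $[m]$ such that
\[
\pi_z(c)\in\cL_m(z-e_c)\quad\text{for every occupied cell }c.
\]
Moreover, $\pi_z$ can be taken to send the last occupied cell to $m$.
\end{proposition}

\subsection{Signatures}

The lists will be chosen at random. To limit the dependence between the requirements for different $z$, we first compress count vectors. Given a map $\phi$ on $\cZ_m\cup\cZ_{m-1}$, call its values {\em signatures}. The {\em profile} of $z\in\cZ_m$ is the multiset of the $m$ signatures $\phi(z-e_c)$, with $c$ occupied.

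\begin{lemma}[signatures]\label{lem:sig}
There is an integer $w$ with $L\le w=O(L)$ such that, for every $m\ge2w$, some map $\phi$ has these properties:
\begin{enumerate}
\item[(a)] no signature occurs more than $w$ times in a profile;
\item[(b)] each profile shares a signature with at most $(m/w)^w$ distinct profiles, itself included.
\end{enumerate}
\end{lemma}

\begin{proof}
For some $q$ with $L+1\le q=O(L)$, the increasing $q$-tuples of cells can be colored with six colors so that $(c_1,\dots,c_q)$ and $(c_2,\dots,c_{q+1})$ always differ in color. This is the color reduction of \cite{cv}. Start by giving each $1$-tuple its own color. To color an $(s+1)$-tuple, compare the colors of its first and its last $s$ entries, and record the position of the first differing bit together with the value of that bit in the former. This turns $k$ colors into $2\lceil\log_2k\rceil$ and preserves the required property, so $O(L)$ steps suffice.

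It is enough to prove, for all $m\ge2q$, property (a) with the bound $2q$ and property (b) with the bound $(m/q)^{Cq}$, for an absolute constant $C$. Indeed, take $w=\kappa q$ for an integer $\kappa\ge2$ with $\kappa\ge C(1+\log_2\kappa)$. For $m\ge2w$ we then have $m/q\le(m/w)^{1+\log_2\kappa}$, so $(m/q)^{Cq}\le(m/w)^w$. Below, $c_1<\dots<c_m$ are the occupied cells of $z\in\cZ_m$.

\smallskip\noindent{\em Case 1: $m\le q^{3/2}$.}
Put $G:=\lceil m/q\rceil\le2\sqrt q$ and $\gamma(i):=\lceil i/q\rceil$. For $z\in\cZ_m$, let $\phi(z)$ be the residue of $\sum_i\gamma(i)z_{c_i}$ modulo $G$. For $x\in\cZ_{m-1}$, cut its first $(G-1)q$ occupied cells into $G-1$ consecutive $q$-tuples, and let $\phi(x)$ be the word formed by their colors. Words and residues count as different signatures.

If $z_{c_i}\ge2$, then $\phi(z-e_{c_i})=\phi(z)-\gamma(i)$ modulo $G$. Hence a residue occurs at most $q$ times in a profile. Next, for $j<G$ let $\alpha_j\ne\beta_j$ be the colors of $(c_{(j-1)q+1},\dots,c_{jq})$ and $(c_{(j-1)q+2},\dots,c_{jq+1})$. If $z_{c_i}=1$, then the $j$th letter of $\phi(z-e_{c_i})$ is $\alpha_j$ for $j<\gamma(i)$ and $\beta_j$ for $j>\gamma(i)$. Two indices giving the same word therefore have values of $\gamma$ at most one apart, and a word occurs at most $2q$ times. This proves (a).

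The same description shows that a profile contains at most $G$ distinct residues and $6G$ distinct words. There are at most $7^G$ signatures altogether. The total number of profiles is thus at most $(7^Gm+1)^{7G}=e^{O(q)}$. Since $m/q\ge2$, this proves (b).

\smallskip\noindent{\em Case 2: $m>q^{3/2}$.}
Here number the cells from $0$ to $N-1$. As in the Erd\H{o}s--Hajnal stepping-up argument \citep[see][]{grs}, let $\delta(a,b)\ge0$ be the position of the most significant bit at which two distinct nonnegative integers differ. For $a<b<c$,
\begin{equation}\label{eq:delta}
\delta(a,b)\ne\delta(b,c),\qquad\delta(a,c)=\max\{\delta(a,b),\delta(b,c)\}.
\end{equation}
Put $\partial S:=\{\delta(a,b):a,b\in S,\ a\ne b\}$. For any set $S$ of cells, $\partial^LS\subseteq\{0\}$.

Say that two count vectors with occupied sets $S$ and $S'$ have the same {\em shape} if there are increasing bijections $\tau_t:\partial^tS\to\partial^tS'$, $0\le t\le L$, such that $\tau_0$ preserves the counts and
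\[
\tau_{t+1}\{\delta(a,b)\}=\delta\{\tau_t(a),\tau_t(b)\}\quad\text{for $t<L$ and distinct }a,b\in\partial^tS.
\]
Let $\phi(x)$ be the shape of $x$. Restricting the bijections to subsets shows that the shape of $z$ determines its profile.

To prove (a), suppose that $z-e_{c_j}$ and $z-e_{c_i}$ have the same shape, with $i<j$, and let the $\tau_t$ map the former to the latter. Their sequences of nonzero counts agree, which forces $z_{c_i}=z_{c_j}=1$. Consequently $\tau_0(c_s)=c_{s+1}$ for $i\le s<j$.

Call $b_0,\dots,b_r$ a {\em chain of length $r\ge1$ at level $t$} if $b_0\ne b_1$ and $\tau_t(b_s)=b_{s+1}$ for all $s<r$. A chain is strictly monotone because $\tau_t$ is increasing. If $r\ge2$ and $t<L$, then $\delta(b_0,b_1),\dots,\delta(b_{r-1},b_r)$ is a chain of length $r-1$ at level $t+1$; its first two terms differ by \eqref{eq:delta}. There is a chain of length $j-i$ at level $0$, and there is no chain at level $L$. Hence $j-i\le L$, and a signature occurs at most $L+1\le q$ times.

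To prove (b), define the gap sequence of a set to be the sequence of values of $\delta$ on its consecutive elements. By \eqref{eq:delta}, specifying a shape is equivalent to specifying the sequence of nonzero counts and the order patterns, with ties, of the gap sequences of $S,\partial S,\dots,\partial^{L-1}S$. Also by \eqref{eq:delta}, adding one element to a set inserts at most one entry into its gap sequence, and so adds at most one element to its image under $\partial$.

Now fix the shape of $z-e_c$. There are at most $m$ possibilities for the sequence of nonzero counts of $z$. For each of the $L$ patterns there are at most $3m^2$ possibilities, since a new entry has at most $m$ positions and at most $2m$ relative values. Thus each signature belongs to at most $m(3m^2)^L$ profiles. Each profile therefore shares a signature with at most
\[
m^2(3m^2)^L\le m^{4q}\le(m/q)^{12q}
\]
profiles, where the last step uses $m>q^{3/2}$. \qed
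\end{proof}

We use property (b) through the Lov\'asz local lemma \citep[Ch.~5]{as}. It states that if each of finitely many events has probability at most $p$ and is independent of the collection of all but at most $k$ of the others, and if $ep(k+1)\le1$, then with positive probability none occurs. Suppose that independent random variables are attached to the signatures, and that each profile has a bad event determined by the variables of its signatures. Then some outcome avoids all bad events, provided that each has probability at most
\begin{equation}\label{eq:lll}
e^{-1}(m/w)^{-w}.
\end{equation}

\subsection{Matching cells to ranks}

The bijections $\pi_z$ will come from Hall's marriage theorem. The next lemma verifies Hall's condition for sets of cells that are not too large, and Lemma~\ref{lem:cover} will handle the others. Write $D:=m/w$.

\begin{lemma}[expansion]\label{lem:expand}
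Let $0<\epsilon<1/2$ and $D\ge2$. There are lists $\cL'(x)\subseteq[m]$ of size $O(w)$, with a constant depending only on $\epsilon$, such that for every $z\in\cZ_m$ and every set $H$ of its occupied cells,
\[
\Big|\bigcup_{c\in H}\cL'(z-e_c)\Big|\ge\min\{|H|,(1-\epsilon)m\}.
\]
\end{lemma}

\begin{proof}
Choose an integer $K$ with $e^2(1-\epsilon)^{K-2-2/\epsilon}\le1/4$. Attach to each signature $Kw$ independent uniform draws from $[m]$. Let $\cL'(x)$ consist of $[w]$ and the draws attached to $\phi(x)$.

If the conclusion fails for $z$ and $H$, the union has some size $b<|H|$ with $w\le b<(1-\epsilon)m$. Then some $b$ entries of the profile have all their draws in a set of size $b$. By property (a), these entries include at least $b/w$ distinct signatures. For a given $b$, this event has probability at most
\[
\binom mb^2(b/m)^{Kb}\le\big\{e^2(b/m)^{K-2}\big\}^b\le4^{-b}(b/m)^{2b/\epsilon}.
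\]
The function $b\log(m/b)$ is concave, so throughout this range
\[
b\log(m/b)\ge\min\{w\log D,\ \epsilon m/2\}\ge(\epsilon/2)\,w\log D.
\]
Summing over $b$, the bad event of a profile has probability at most $D^{-w}/3$, which is less than \eqref{eq:lll}. \qed
\end{proof}

\begin{lemma}[covering]\label{lem:cover}
Put $a_1:=16^3$ and $u_1:=\lceil m/a_1\rceil$. There is an absolute constant $D_0\ge2$ such that, if $D\ge D_0$ and $m\le N$, there are lists $\cL''(x)\subseteq[u_1]$ of size $O(w)$ with the following property. For every $z\in\cZ_m$, the elements $k\in[u_1]$ can be assigned to distinct occupied cells $c(k)$ so that $k\in\cL''(z-e_{c(k)})$.
\end{lemma}

\begin{proof}
We split the occupied cells into blocks, and each block covers most of what the earlier blocks missed. The uncovered fraction falls at a tower rate, as in parallel load balancing \citep{lw}. Define
\[
r_j:=\min\{e^{\sqrt{a_j}},\sqrt D\},\qquad a_{j+1}:=r_ja_j,\qquad u_j:=\lceil m/a_j\rceil,
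\]
and let $J$ be the first index with $a_J\ge D$, so that $u_J\le w$. As long as $r_j=e^{\sqrt{a_j}}$, we have $\sqrt{a_{j+1}}/2\ge2^{\sqrt{a_j}/2}$. Once $r_j=\sqrt D$, two more steps suffice. Hence $J\le\log^*D+3=O(w)$. We may therefore choose $D_0$ so that, for $D\ge D_0$,
\begin{equation}\label{eq:D}
\sqrt D\ge8\cdot4^J(1+\log D).
\end{equation}
In particular $r_j\ge16$, and so $a_j\ge16^{j+2}$.

Split the occupied cells of $z$, in order, into $J$ blocks, where block $j<J$ has $m_j:=\lceil m2^{-j-1}\rceil$ cells. By \eqref{eq:D}, $m_j\ge2w$, and the last block has at least $m/2-J\ge w$ cells. Let $z^{(j)}$ be the count vector obtained by keeping only block $j$.

Fix $j<J$, and take the signatures given by Lemma~\ref{lem:sig} for $m_j$. Attach to each signature $k_j:=\lceil w2^{-j}\rceil$ independent uniform draws from $[u_j]$. Among the cells $c$ of block $j$ with a given signature $\phi(z^{(j)}-e_c)$, the $i$th cell uses the $i$th draw of that signature if $i\le k_j$, and uses no draw otherwise. Which draws are used depends only on the profile of $z^{(j)}$. By property (a), their number is at least $m_jk_j/w\ge T_j:=m4^{-j}/2$.

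Since $a_j<D$, we have $u_j\le2m/a_j$. It follows that $u_j/u_{j+1}\le2r_j$ and
\[
T_j/u_j\ge4^{-j-1}a_j\ge4\sqrt{a_j}\ge2\log(2er_j).
\]
The probability that the used draws miss at least $u_{j+1}$ elements of $[u_j]$ is therefore at most
\[
\binom{u_j}{u_{j+1}}e^{-T_ju_{j+1}/u_j}\le e^{-T_ju_{j+1}/(2u_j)}\le e^{-T_j/(4r_j)}\le e^{-w\sqrt D\,4^{-j}/8}\le e^{-1}D^{-w},
\]
where the last step is \eqref{eq:D}. By \eqref{eq:lll}, applied with $m_j\le m$, we can fix the draws so that this happens for no profile.

Now make the assignment, starting from $U_1:=[u_1]$. In round $j<J$, a cell of block $j$ whose draw is $s$ claims the $s$th smallest element of $U_j$, if there is one. Each claimed element is assigned to its first claimant, and $U_{j+1}$ consists of the unclaimed elements of $U_j$. By induction, $|U_j|\le u_j$. Finally, assign the at most $w$ elements of $U_J$ to distinct cells of the last block. No cell receives two elements, and $U_j$ depends only on $z^{(1)},\dots,z^{(j-1)}$.

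Let $\cL''(x)$ contain every element assigned to $c$ for some pair $(z,c)$ with $z\in\cZ_m$ and $z-e_c=x$. It remains to bound its size. Suppose that $c$ lies in block $j$ of $z$. The earlier blocks are the first $m_1+\dots+m_{j-1}$ occupied cells of $x$, so $x$ and $j$ determine $U_j$. If $j<J$, they also determine $z^{(j)}-e_c$: it consists of the next $m_j$ occupied cells of $x$ if $x\in\cZ_m$, and of the next $m_j-1$ if $x\in\cZ_{m-1}$. Thus block $j<J$ contributes at most $k_j$ elements, and the last block contributes at most $w$. In total, $|\cL''(x)|\le2w+J=O(w)$. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:lists}]
First ignore the requirement on the last cell. If $D<D_0$, let every list be $[m]$. Suppose then that $D\ge D_0$.

We use the existence of bounded-degree expanders \citep[see][]{hlw}. There are absolute constants $\Delta$ and $h>0$ such that, for every $m$, some graph on $[m]$ has maximum degree at most $\Delta$, and each vertex set $B$ with $|B|\le m/2$ has at least $h|B|$ neighbors outside $B$. Fix an integer $\rho$ with $(1+h)^\rho\ge a_1$, and let $B^+$ be the set of vertices within distance $\rho$ of $B$. Then
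\[
\min\{a_1|B|,m/2\}\le|B^+|=O(|B|).
\]
Partition $[m]$ into groups $G_1,\dots,G_{u_1}$ of size at most $a_1$. Apply Lemma~\ref{lem:expand} with $\epsilon=1/(2a_1)$, and set
\[
\cL_m(x):=\cL'(x)\cup\bigcup_{k\in\cL''(x)}G_k^+.
\]
These lists have size $O(w)=O(L)$.

Suppose that Hall's condition fails for $z$. Then for some set $H$ of occupied cells, the union $\Gamma$ of the lists $\cL_m(z-e_c)$, $c\in H$, has $|\Gamma|<|H|$. By Lemma~\ref{lem:expand}, $B:=[m]\setminus\Gamma$ has size at most $\epsilon m$. Hence $|B^+|\ge a_1|B|$, and $B^+$ meets at least $|B|$ groups. For each such group $G_k$, the set $G_k^+$ meets $B$, so the cell $c(k)$ of Lemma~\ref{lem:cover} is not in $H$. These cells are distinct. Therefore $m-|H|\ge|B|=m-|\Gamma|$, a contradiction. Hall's theorem now gives $\pi_z$.

For the last assertion, which is trivial if $m=1$, let $x'$ denote $x$ with its last occupied cell emptied. For every occupied cell $c$ of $z$ other than the last, $(z-e_c)'=z'-e_c$. We may thus use the lists $\cL_{m-1}(x')\cup\{m\}$, and extend $\pi_{z'}$ by sending the last cell to $m$. \qed
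\end{proof}

\section{Bounds on the MFGF upper risk}

\subsection{Upper bound and consistency}

We can now establish an analogue of \eqref{eq:wl} that requires neither convexity nor one-dimensional data.

\begin{theorem}[upper bound for every sample]\label{thm:upper}
There is an absolute constant $C_1\ge1$ with the following property. For every $n\ge1$ and every Borel partition of $\cY$ into $N\ge2$ cells, some deterministic nonconformity measure gives distinct scores to any $n+1$ distinct points and satisfies
\begin{equation}\label{eq:main}
0\le\risk_\mu(\vartheta)-\frac n{n+1}\risk_n(\vartheta)\le\frac{C_1M\log^*N}{n+1}+\eta
\end{equation}
for all samples of $n$ distinct points and all losses $\ell(\vartheta,\cdot):\cY\to[0,M]$ that vary by at most $\eta$ on each cell. The nonconformity measure depends only on $n$ and the partition.
\end{theorem}

\begin{proof}
Use the order on $\cY$ from Section~\ref{s:construction}. Among $n+1$ points, the ordinary rank of a point is one plus the number of points strictly before it. If the points are not all distinct, let the scores be the ordinary ranks. Otherwise, let $z$ be their count vector. Give the last point of each occupied cell $c$ the score $s_{\pi_z(c)}(z)$, and give every other point its ordinary rank. The ordinary ranks of the last points are exactly the numbers $s_j(z)$, so the scores form a permutation of $[n+1]$. This rule is symmetric and Borel.

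Fix distinct data, listed in order as $y_{(1)},\dots,y_{(n)}$, with count vector $x\in\cZ_m$. The candidate $y=y_{(v)}$ has rank $v$. Hence $y_{(v)}\in A_n(v)=\{y:\rank(y)=v\}$ for $v\le n$, and the left inequality in \eqref{eq:main} follows.

Consider any other candidate $y$, lying in cell $c$. If an observation in cell $c$ comes after $y$, then $y$ keeps its ordinary rank $v$, and $y_{(v)}$ lies in cell $c$. Otherwise $y$ is the last point of its cell, and its rank is $s_j(x+e_c)$ for some $j\in\cL_m(x)\cup\cL_{m+1}(x)$; the second list is omitted if $m=N$. Whatever $c$ is, the number $s_j(x+e_c)$ equals $s_j(x)$, $s_j(x)+1$ or $s_{j-1}(x)+1$.

All candidates of the second kind therefore have ranks in one set $E$ of size $O(\log^*N)$, which depends only on $x$. Add $n+1$ to $E$. For $v\notin E$, the focal set $A_n(v)$ lies in the cell of $y_{(v)}$, so the supremum of the loss over it is at most $\ell(\vartheta,y_{(v)})+\eta$. For $v\in E$ the supremum is at most $M$. Summing over $v$ gives the right inequality. \qed
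\end{proof}

In this construction, a candidate that comes after all the data has rank $n+1$. Thus the focal sets are nonempty level sets that partition $\cY$, as in \cite{wl}, unless an observation is the last element of $\cY$. The score is tie-free under every continuous (that is, atomless) $\prob$, so the finite-sample coverage of the MFGF prediction sets is retained.

\begin{corollary}[pointwise and uniform consistency in every dimension]\label{cor:consistency}
Let $\cY\subseteq[0,1]^d$. For each $n$ there is a nonconformity measure, depending on neither the loss nor $\prob$, with the following properties. Suppose that each $\ell(\vartheta,\cdot)$ has values in $[0,M]$ and is $\Lambda$-Lipschitz in the maximum norm. Then, for every sample of distinct points,
\[
\sup_\vartheta|\risk_\mu(\vartheta)-\risk_n(\vartheta)|\le\xi_n:=\frac{C_1M\{1+\log^*(nd)\}}{n+1}+\Lambda2^{-n}.
\]
For every continuous $\prob$, every $\vartheta$ and every $\epsilon>0$,
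\[
\prob\big\{|\risk_\mu(\vartheta)-\risk(\vartheta)|>\epsilon+\xi_n\big\}\le2e^{-2n\epsilon^2/M^2}.
\]
If also $\prob\{\sup_\vartheta|\risk_n(\vartheta)-\risk(\vartheta)|>\epsilon\}<\alpha$, as the uniform convergence property guarantees for large $n$, then $\prob\{\sup_\vartheta|\risk_\mu(\vartheta)-\risk(\vartheta)|>\epsilon+\xi_n\}<\alpha$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:upper} to the partition into $N=2^{nd}$ cubes of side $2^{-n}$, and use $0\le\risk_n(\vartheta)\le M$. The probability bounds follow from the triangle inequality and Hoeffding's inequality. \qed
\end{proof}

For fixed $d$ we have $\xi_n=o(n^{-1/2})$. Hence $\sqrt n\{\risk_\mu(\vartheta)-\risk(\vartheta)\}$ has the same centered normal limit as its empirical counterpart.

\subsection{Lower bound}

The factor $\log^*N$ is also necessary. The next theorem makes no regularity assumption on the score beyond the absence of ties, and its conclusion is not confined to a null set of samples.

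\begin{theorem}[lower bound for every tie-free score]\label{thm:lower}
There is an absolute integer constant $C_2$ with the following property. Let $\prob$ give positive probability to each of $N\ge2$ disjoint Borel sets $\cY_1,\dots,\cY_N$, and let $\Psi$ be tie-free under $\prob$. With positive probability, all $n$ observations lie in $\bigcup_c\cY_c$ and at least
\[
\min\{n+1,\ \log^*N-\log^*n-C_2\}
\]
focal sets meet the union of those $\cY_c$ that contain no observation.
\end{theorem}

\begin{proof}
Denote the minimum by $k+1$; we may assume that $k\ge0$. Put $Q:=(n+1)^{k+1}$. Say that $r$ {\em suffices for} $s$ if every $Q$-coloring of the $s$-subsets of an $r$-set is constant on the $s$-subsets of some $(2k+1)$-set.

By the pigeonhole principle, $r_1:=(2k+1)Q$ suffices for $1$. A weak form of the recursion of \cite{er} states that if $r\ge2$ suffices for $s-1\ge1$, then $Q^{r^s}$ suffices for $s$. Thus $r_s:=2^{r_{s-1}^{k+2}}$ suffices for $s$ when $2\le s\le k+1$. The numbers $\rho_s:=(k+3)r_s^{k+2}$ satisfy $\rho_s\le2^{\rho_{s-1}}$, and $\rho_1\le2^{O(n^3)}$ because $k\le n$. Therefore, for a suitable absolute $C_2$,
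\[
\log^*r_{k+1}\le k+\log^*\rho_1\le k+\log^*n+C_2<\log^*N.
\]
It follows that $N-1$ suffices for $k+1$.

Independently draw $X_c$ from $\prob(\cdot\mid\cY_c)$ for each $c<N$, together with $n-k$ padding points from $\prob(\cdot\mid\cY_N)$. For a $(k+1)$-subset $I$ of $[N-1]$, the padding points and the $X_c$, $c\in I$, form a sample whose law is absolutely continuous with respect to $\prob^{n+1}$. Its scores are almost surely distinct. Color $I$ by the vector of ranks of the $X_c$ in this sample, listed in increasing order of $c$. There are at most $Q$ colors. Hence there are $h_0<\dots<h_{2k}$ all of whose $(k+1)$-subsets have the same color $(v_0,\dots,v_k)$, and the entries $v_j$ are distinct.

Take as data the padding points and $X_{h_1},X_{h_3},\dots,X_{h_{2k-1}}$. For $0\le j\le k$, exactly $j$ of these indices precede $h_{2j}$, so the candidate $X_{h_{2j}}$ has rank $v_j$. Thus $A_n(v_j)$ meets $\cY_{h_{2j}}$, which contains no observation.

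Almost surely, then, one of finitely many samples of size $n$ belongs to the event in the statement. Each of them has a law absolutely continuous with respect to $\prob^n$, so that event is not null. \qed
\end{proof}

\begin{corollary}[optimal order of the gap]\label{cor:sharp}
Let a continuous $\prob$ give positive probability to each cell of a partition $\cY_1,\dots,\cY_N$. For $\vartheta\subseteq[N]$, let $\ell(\vartheta,\cdot)$ be the indicator of $\bigcup_{c\in\vartheta}\cY_c$. Define
\[
K(n,N):=\inf_\Psi\ \operatorname*{ess\,sup}_{Y_1,\dots,Y_n}\ \max_\vartheta\ (n+1)\,|\risk_\mu(\vartheta)-\risk_n(\vartheta)|,
\]
where $\Psi$ ranges over the nonconformity measures that are tie-free under $\prob$. Then, as $N\to\infty$,
\[
\{1-o(1)\}\log^*N\le\sup_nK(n,N)\le C_1\log^*N.
\]
\end{corollary}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper} with $M=1$ and $\eta=0$. For the lower bound, apply Theorem~\ref{thm:lower} with $n=\log^*N$. Let $\vartheta$ be the set of unoccupied cells, so that $\risk_n(\vartheta)=0$. \qed
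\end{proof}

The same argument shows that convexity, which is enough for \eqref{eq:wl}, cannot replace the Lipschitz condition in the first bound of Corollary~\ref{cor:consistency}.

\begin{corollary}[convexity is not enough in the plane]
Let $\prob$ be uniform on the unit disc $\cY$. For every $n$ and every $\epsilon\in(0,1)$, there is a finite family of continuous convex losses $\ell(\vartheta,\cdot):\cY\to[0,1]$ with the following property. For every $\Psi$ that is tie-free under $\prob$, with positive probability some $\vartheta$ has $\risk_n(\vartheta)=0$ and $\risk_\mu(\vartheta)\ge1-\epsilon$.
\end{corollary}

\begin{proof}
Choose $N$ with $\log^*N\ge n+1+\log^*n+C_2$. Take distinct unit vectors $u_1,\dots,u_N$, and take $h>0$ so small that the functions
\[
f_c(y):=\max\{0,\ \langle u_c,y\rangle-1+h\}/h
\]
have disjoint supports in the disc. Put $\ell(\vartheta,y):=\sum_{c\in\vartheta}f_c(y)$ for $\vartheta\subseteq[N]$. Apply Theorem~\ref{thm:lower} to the sets $\cY_c:=\{f_c\ge1-\epsilon\}$, and let $\vartheta$ index those that contain no observation. Every observation then has loss zero, while all $n+1$ focal sets contain a point with loss at least $1-\epsilon$. \qed
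\end{proof}

The positive probabilities in this subsection may be extremely small. These results limit almost sure comparisons such as \eqref{eq:wl}, but they do not rule out consistency in probability. They also do not determine $K(n,N)$ when $\log^*n$ is close to or larger than $\log^*N$. In particular, we do not know whether the factor $\log^*(nd)$ in Corollary~\ref{cor:consistency} is needed for fixed $d\ge2$.

\section{Illustration}

An example that can be computed by hand shows the effect of exchanging ranks. Let $n=N$ be even, divide $[0,1)$ into $n$ equal intervals, and place one observation at the midpoint of each. Let the loss be one on the even-numbered intervals and zero elsewhere, so that $\risk_n=1/2$. Under the identity score, every focal set except the first meets an even-numbered interval. The upper risk is $n/(n+1)$, which is $20/21$ for $n=20$ and $200/201$ for $n=200$.

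Now, for count vectors with all cells occupied, take $\pi_z(n)=n$ and
\[
\pi_z(c)\equiv\sum_{j<n}jz_j-c\pmod{n-1},\qquad\pi_z(c)\in[n-1],\quad c<n.
\]
The right side depends only on $z-e_c$. For our data it equals $n(n-1)/2\equiv0$, so every candidate in the upper half of a cell $c<n$ receives rank $s_{n-1}(z)=n$. Thus $A_n(v)$ is the lower half of cell $v$ for $v<n$, the set $A_n(n+1)$ is the upper half of the last cell, and $A_n(n)$ is everything else. The upper risk becomes $(n/2+1)/(n+1)$, which is $11/21$ for $n=20$ and $101/201$ for $n=200$. This modular rule works because no candidate can change the set of occupied cells. Proposition~\ref{prop:lists} removes that restriction.

The example also shows what the improvement costs: one focal set covers about half of the sample space, although its fiducial mass is $1/(n+1)$. For $d\ge2$, some imbalance of this kind is unavoidable. Inequality \eqref{eq:volume} holds for every score, so for uniform data and fixed $d$, a gap of $o(n^{-1/d})$ for linear losses forces all but a vanishing fraction of the focal sets to have true probability $o(1/n)$.

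\end{document}
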